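# The Cost of Privacy in Distributed Optimisation with Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy-preserving distributed optimisation aims to reveal the solution of a problem and nothing else. Most methods pursue this aim by masking or encrypting messages, while each node still computes its own gradient or proximal updates in the clear. In this paper we determine, up to a logarithmic factor, the least worst-case leakage possible with such updates when a trusted coordinator does everything else. We consider smooth, strongly convex costs in dimension $d\ge2$, with a fixed number of nodes and a fixed condition number larger than one. Let $N=\log(1/\epsilon)$ be large, where $\epsilon$ is the accuracy, and allow $T$ updates per node, between a constant multiple of $N$ and $N\epsilon^{-d/4}$. The least mutual information leaked beyond the solution is of order $dN(N/T)^{2/d}$, up to a factor polylogarithmic in $(T/N)^{1/d}$. The lower bound needs only one passive corrupt node. Hence, leaking $o(dN)$ nats requires exponentially many updates in $d$, and for fixed $d\ge2$ any fixed positive privacy level requires $N^{1+d/2+o(1)}$ updates. In particular, on this class no linearly convergent method with local updates has bounded leakage.

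## 1. Introduction

Distributed optimisation allows the nodes of a network to solve a joint problem without pooling their data. When the data is sensitive, one would like an algorithm that converges to the exact solution, does so quickly, and tells corrupt nodes little more than the solution itself. For averaging, these requirements are compatible. This paper asks whether they are compatible for general smooth, strongly convex costs.

Existing approaches fall into three classes. The first is differential privacy, which perturbs the solution as well. Its conflict with exact convergence is studied in [5], and its cost in gradient evaluations in [6]. The second encrypts the exchanged messages, see e.g. [16]. The third is subspace perturbation [2], which masks the messages of the primal-dual method of multipliers (PDMM) with noise that does not affect the solution. Jordan, Li and Heusdens [1] showed that this noise survives asynchronous updates with uniform probabilities. A persistent mask does not hide everything, however: Yu et al. [3] showed that differences of local gradients are still revealed.

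The natural benchmark for exact methods is the ideal world, in which the adversary learns only its own data and the output. Yu et al. [4] study such benchmarks for maxima, medians and related aggregates. For the median [7] and several combinatorial problems [8], there are iterative protocols whose intermediate results can be simulated from the output. Rosulek [9] showed that secure computation with only black-box access to a function is impossible in general. Learner-private optimisation [10] has the opposite goal, namely hiding the minimiser from an observer of the queries. None of these results tells us how close an optimisation algorithm can come to the ideal world with a given amount of local work.

In this paper we answer that question for algorithms that access the costs through gradient or proximal updates. The obstruction is that a node knows where it evaluates its own cost function. These points must approach the solution, and we show that they cannot do so quickly without revealing information about the other costs. Masking and encryption of messages do not remove this leakage. We also give a scheme with a trusted coordinator that matches the lower bound up to a logarithmic factor, and up to a constant when $T/N$ is at most exponential in $d$.

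## 2. Notations and problem statement

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B(x,r)$ for the closed ball with centre $x$ and radius $r$. Logarithms are natural. For probability measures $P,P'$ with densities $p,p'$, let $P\wedge P'$ be the measure with density $\min(p,p')$, and let $H^2(P,P')=\int(\sqrt p-\sqrt{p'})^2$. We use the standard inequalities

$$
{\rm TV}^2\le H^2\le{\rm KL},\qquad {\rm KL}(P\|P')\ge P(\Gamma)\log\frac1{P'(\Gamma)}-\log2, \tag{1}
$$

where TV is total variation distance, KL is relative entropy and $\Gamma$ is any event.

Consider $n\ge2$ nodes, where node $i$ holds a private function $f_i:\mathbb R^d\to\mathbb R$. The problem is to find

$$
x^*=\arg\min_x\ \bar f(x),\qquad \bar f=\frac1n\sum_{i=1}^nf_i .
$$

Fix $\beta\in(0,1)$. Let $\mathcal F$ be the class of tuples $(f_1,\dots,f_n)$ of infinitely differentiable functions with

$$
(1-\beta){\rm I}\preceq\nabla^2f_i\preceq(1+\beta){\rm I},\qquad\|x^*\|\le1 .
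$$

Up to scaling, this is the usual smooth, strongly convex class with condition number $\kappa=(1+\beta)/(1-\beta)$. An algorithm is *$\epsilon$-accurate* if, on every instance in $\mathcal F$, its output satisfies $\|\hat x-x^*\|\le\epsilon$ with probability at least $3/4$.

## 3. Background

### 3.1 PDMM and local updates

A *local update* at node $i$ is specified by a *request* $(z,\alpha)\in\mathbb R^d\times[0,\infty)$. Its *evaluation point* is the unique solution $p$ of

$$
p+\alpha\nabla f_i(p)=z. \tag{2}
$$

The update returns $p$, the value $f_i(p)$ and all derivatives of $f_i$ at $p$. The case $\alpha=0$ covers gradient and Hessian evaluations, and $\alpha>0$ covers proximal steps. For example, the primal update of PDMM [11] with penalty $\mu$ is

$$
x_i\leftarrow\arg\min_x\Big(f_i(x)+\sum_{j\in\mathcal N_i}z_{i|j}^{\rm T}{\rm A}_{ij}x+\frac{\mu|\mathcal N_i|}2\|x\|^2\Big),
$$

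where $\mathcal N_i$ is the set of neighbours of node $i$, the $z_{i|j}$ are auxiliary variables and ${\rm A}_{ij}=\pm{\rm I}$. This is a local update with $\alpha=1/(\mu|\mathcal N_i|)$ and $z=-\alpha\sum_j{\rm A}_{ij}z_{i|j}$.

A *scheme* consists of a trusted coordinator with private randomness and unlimited computing power. It adaptively sends at most $T$ requests to each node, receives the answers privately, and announces $\hat x$. All maps are assumed measurable.

The coordinator can simulate any network protocol whose nodes access their costs only through local updates. This includes its graph, random activations, transmission losses, masks and keys. In the real protocol, each node knows at least its own requests. Lower bounds for schemes therefore apply to all such protocols.

### 3.2 Threat model and privacy metric

We consider a passive adversary that controls a proper subset of the nodes. Its observation $\mathcal O$ consists of the list of requests received by each corrupt node, together with $\hat x$. For a random instance $F$, let $F_c$ and $F_h$ denote the costs of the corrupt and honest nodes, and let $X^*$ be the solution. The *leakage* of a scheme is

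$$
\sup\ I(F_h;\mathcal O\mid F_c,X^*), \tag{3}
$$

where the supremum is over corrupt sets and distributions on $\mathcal F$. Thus the exact solution is given to the adversary for free. A scheme has *$\delta$-level privacy* if its leakage is at most $\delta$. We denote by $\mathcal L(\epsilon,T)$ the infimum of the leakage over $\epsilon$-accurate schemes with at most $T$ updates per node.

## 4. Privacy preservation

Throughout, let

$$
N=\log(1/\epsilon),\qquad\rho=(T/N)^{1/d}.
$$

**Theorem 4.1.** *There are constants $c,C>0$, depending only on $n$ and $\beta$, such that the following hold for all $d\ge2$ and $N\ge C$.*

*a) If $T\ge CN$, then*
$$\mathcal L(\epsilon,T)\le C\,\frac{dN}{\rho^2}.$$

*b) If $N\le T\le N\epsilon^{-d/4}$, then*
$$\mathcal L(\epsilon,T)\ge c\,\frac{dN}{\rho^2\log^5(e\rho)}.$$

*Part b) holds even if the adversary observes only the requests of node 1 and the coordinator is given $f_2,\dots,f_n$ in full.*

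We prove a) here and b) in Section 5. The scheme maintains a public ball containing $x^*$. It locates $x^*$ secretly within that ball and publishes a smaller ball with a noisy centre. The following lemma provides the noise.

**Lemma 4.2.** *Let $d\ge2$ and let $\xi$ have density proportional to $(1-\|z\|^2)^d$ on the unit ball. For $0<t\le1/2$ and a fixed $v$ with $\|v\|\le1$, put $\xi'=(1-t)\xi+tv$. Then ${\rm KL}(\xi'\|\xi)\le55\,dt^2$.*

*Proof.* Put $g=1-\|\xi\|^2$, $g'=1-\|\xi'\|^2$ and $w=(g'-g)/g$. The divergence equals $-d\log(1-t)-d\,\mathbb E\log(1+w)$. By concavity $g'\ge(1-t)g$, so $w\ge-1/2$ and $-\log(1+w)\le-w+w^2$. Moreover,

$$
g'-g=2t\langle\xi,\xi-v\rangle-t^2\|\xi-v\|^2,\qquad|g'-g|\le4t .
$$

Since $\|\xi\|^2$ has the Beta$(d/2,d+1)$ distribution, we have $\mathbb E(1/g)=3/2$, $\mathbb E(\|\xi\|^2/g)=1/2$ and $\mathbb E(1/g^2)\le3$. By symmetry, $\mathbb E(\xi/g)=0$. Hence $\mathbb E(-w+w^2)\le-t+6t^2+48t^2$. Adding $-\log(1-t)\le t+t^2$ completes the proof. ∎

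*Proof of Theorem 4.1 a).* We generate centres $\hat x^{(k)}$ with $\|\hat x^{(k)}-x^*\|\le R_k$, starting from $\hat x^{(0)}=0$ and $R_0=1$. The output is the first centre with $R_k\le\epsilon$.

Suppose first that $\rho\ge24\kappa$. Let $R_k=2^{-k}$ and $t=12\kappa/\rho$. Fix a $(6/\rho)$-net $\mathcal Z$ of the unit ball with at most $(\rho/2)^d$ points. At stage $k$, every node evaluates its gradient on $\hat x^{(k)}+R_k\mathcal Z$. The coordinator selects the point $p$ of this set with the smallest $\|\nabla\bar f(p)\|$. Then

$$
(1-\beta)\|p-x^*\|\le\|\nabla\bar f(p)\|\le(1+\beta)\,6R_k/\rho,
$$

so that $\|p-x^*\|\le tR_{k+1}$. The next centre is

$$
\hat x^{(k+1)}=p+(1-t)R_{k+1}\xi
$$

with a fresh $\xi$. It lies in $\mathbb B(x^*,R_{k+1})$. By Lemma 4.2, its conditional law has divergence at most $55dt^2$ from the reference law of $x^*+R_{k+1}\xi$. There are at most $3N$ stages, and hence at most $3N(\rho/2)^d\le T$ updates per node.

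If $\rho<24\kappa$, take instead $p=\hat x^{(k)}-\nabla\bar f(\hat x^{(k)})$, so that $\|p-x^*\|\le\beta R_k$. Put $R_{k+1}=(1+\beta)R_k/2$ and draw $\hat x^{(k+1)}$ uniformly from $\mathbb B(p,(1-\beta)R_k/2)$. This law has divergence $d\log\kappa$ from the uniform reference law on $\mathbb B(x^*,R_{k+1})$. There are $O(N)$ stages, with one update each.

In both cases $\mathcal O$ is a function of the centres, and the product of the reference laws depends only on $x^*$. The mutual information in (3) is at most the expected divergence of the law of the centres from this product. By the chain rule, this is at most the sum of the bounds for the individual stages, which is at most $CdN/\rho^2$. ∎

## 5. Limits of privacy preservation

The hard instances consist of nested levels. At each level, the cost of node 2 offers two nearby candidates for the solution, and the cost of node 1 selects one. To learn which, the coordinator must make node 1 evaluate its cost near the candidates. Node 1 knows only the selected candidate, so the requests should not reveal the other one. We first bound the leakage of one such probe, and then build the costs and sum over the levels.

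Nested perturbations are a classical device in oracle complexity [15]. Combining the chain rule with Hellinger distance follows information complexity [14]. Lemma 5.1 is a stopping-time version of the use of hypercontractivity to limit agreement between correlated sources, as in [13].

### 5.1 Overlap of stopped sequences

Let $\mathcal U=(\mathbb R^d)^M$, and let $\mathcal A_t$ be the $\sigma$-algebra generated by the first $t$ entries. For a stopping time $\sigma\le M$, we denote by $P^\sigma$ the restriction of $P$ to $\mathcal A_\sigma$.

Let $G,G'$ be independent, identically distributed, centred isotropic Gaussian vectors. For $0<\theta\le1$, put $X=G$ and $Y=G\cos\theta+G'\sin\theta$. Nelson's hypercontractive inequality [12] gives, for Borel sets $E$ and $E'$,

$$
\Pr(X\in E,\,Y\in E')\le\big(\Pr(X\in E)\Pr(Y\in E')\big)^{1/(1+\cos\theta)}. \tag{4}
$$

**Lemma 5.1.** *Let $A_x$ and $B_y$ be probability kernels on $\mathcal U$, and let $Q=\frac12\mathbb E(A_X+B_Y)$. Let $\sigma$ be a stopping time and $\Gamma\in\mathcal A_\sigma$, both of which may depend on $(X,Y)$. Then*

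$$
\mathbb E\,(A_X^\sigma\wedge B_Y^\sigma)(\Gamma)\le\frac{10}{\theta^2}\big(\mathbb E\,Q(\Gamma)\big)^{\theta^2/5}.
$$

*Proof.* Let $a_t(x,u)$ and $b_t(y,u)$ be the $Q$-densities of the absolutely continuous parts of $A_x$ and $B_y$ on $\mathcal A_t$. They are nonnegative $Q$-supermartingales starting at 1. Their averages over $X$ and $Y$, respectively, are at most 2.

The singular parts do not contribute to the overlap. Indeed, the singular part of $A_x$ on $\mathcal A_t$ is carried by a $Q$-null set, which is $B_y$-null for almost every $y$. The law of $(X,Y)$ is absolutely continuous with respect to the product of its marginals. Hence, almost surely, the minimum of $A_X$ and $B_Y$ on $\mathcal A_t$ has $Q$-density $\min(a_t,b_t)$.

Draw $U\sim Q$ independently of $(X,Y)$, and put

$$
W=\min\Big(\max_ta_t(X,U),\ \max_tb_t(Y,U)\Big).
$$

Splitting $\Gamma$ according to the value of $\sigma$ shows that the expected overlap is at most $\mathbb E(W1_{U\in\Gamma})$.

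We next bound the tail of $W$. Fix $\lambda>0$ and let $X'$ be an independent copy of $X$. Let $\nu$ and $\nu'$ be the first times at which $a_t(X,U)$ and $a_t(X',U)$ reach $\lambda$, with value $\infty$ if they never do. Applying the maximal inequality for nonnegative supermartingales twice gives

$$
\Pr(\nu\le\nu'<\infty)\le\frac1\lambda\,\mathbb E\big(1_{\nu<\infty}\,a_\nu(X',U)\big)\le\frac2\lambda\Pr(\nu<\infty)\le\frac2{\lambda^2}.
$$

By symmetry, the function $u\mapsto\Pr(\max_ta_t(X,u)\ge\lambda)$ has second moment at most $4/\lambda^2$ under $Q$. The same holds for $b$. Apply (4) for each fixed $u$, followed by the Jensen and Cauchy–Schwarz inequalities. This yields

$$
\Pr(W\ge\lambda)\le(2/\lambda)^q,\qquad q=2/(1+\cos\theta).
$$

With $\pi_0=\mathbb E\,Q(\Gamma)$, we conclude that

$$
\mathbb E(W1_{U\in\Gamma})\le\int_0^\infty\min\big(\pi_0,(2/\lambda)^q\big)\,d\lambda=\frac{2\,\pi_0^{1-1/q}}{1-1/q}.
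$$

Finally, $1-1/q=\sin^2(\theta/2)\ge\theta^2/5$. ∎

### 5.2 Leakage of a single probe

Fix $K\ge8$ and $h>0$. A triple $\tau=(x,y,r)$ is *admissible* if

$$
\|x\|\le1/K,\qquad\|x-y\|\le r,\qquad h^2/2\le r\le h .
$$

Its *target* is the ball $D(\tau)=\mathbb B(x,2K^2r)$. A *probe* for a random triple $\tau$ is a pair of sequences $U^0,U^1\in\mathcal U$, jointly distributed with $\tau$, such that:

- **(P1)** The sequences agree up to and including their first entry in $D(\tau)$, and agree everywhere if there is no such entry.
- **(P2)** Such an entry exists with probability at least $1/4$.

**Lemma 5.2.** *Let $d\ge2$ and suppose that*

$$
\zeta:=M(12K^3h)^d\le\tfrac13e^{-50d}. \tag{5}
$$

*There is a distribution on admissible triples for which every probe satisfies*

$$
\ell:=I(\tau;U^0\mid x)+I(\tau;U^1\mid y,r)\ge\frac{c_0\,dh^2}{\log^3(1/h)},
$$

*where $c_0>0$ is an absolute constant.*

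*Proof.* Note that (5) implies $h\le K^{-3}$. Let $G,G'$ have covariance ${\rm I}/(4K^2d)$ and put $\gamma(t)=G\cos t+G'\sin t$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so bounding the Gaussian density by its maximum gives

$$
\Pr\big(\gamma(t)\in\mathbb B(z,R)\big)\le(4KR)^d\qquad\text{for all }t,z,R. \tag{6}
$$

By Markov's inequality, the event $\|G\|^2+\|G'\|^2\le K^{-2}$ has probability at least $1/2$. Write $\mathbb E'$ for expectation conditional on this event. Under the conditional law, $\|\gamma(t)\|\le1/K$, the curve $\gamma$ is 1-Lipschitz, and the distribution of $\gamma(t)$ does not depend on $t$. We construct $\tau$ from the conditional law.

Let $\theta_0=\sqrt{\log(ed)/d}$, and consider Lemma 5.1 with $\theta_0\le\theta\le1$. Whenever $\mathbb E\,Q(\Gamma)\le3\zeta$, it gives

$$
\mathbb E'(A_X^\sigma\wedge B_Y^\sigma)(\Gamma)\le20d\,e^{-10d\theta^2}\le e^{-5d\theta^2}. \tag{7}
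$$

Given a probe, let $A_x$ be the law of $U^0$ given $x$, and $B_{y,r}$ the law of $U^1$ given $(y,r)$. Extend these kernels arbitrarily to all arguments. Let $P^j_\tau$ be the law of $U^j$ given $\tau$. Then $\ell$ is the mean of

$$
\ell(\tau)={\rm KL}(P^0_\tau\|A_x)+{\rm KL}(P^1_\tau\|B_{y,r}).
$$

**Case 1: $h\ge\theta_0$.** Take $\tau=(\gamma(0),\gamma(h),h)$. Let $\Gamma$ be the event that the sequence has an entry in $D(\tau)$. Let $\sigma$ be the index of the first such entry, or $M$ if there is none. Since $Q$ does not depend on $\gamma$, (6) gives $\mathbb E\,Q(\Gamma)\le\zeta$. Thus (7) applies with $\theta=h$.

Split $\Gamma$ into the part $\Gamma_A$ where $A_x^\sigma$ has a smaller density than $B_{y,h}^\sigma$, and the remainder $\Gamma_B$. Then

$$
\mathbb E'A_x(\Gamma_A)+\mathbb E'B_{y,h}(\Gamma_B)\le e^{-5dh^2}.
$$

By (P1), $P^0_\tau$ and $P^1_\tau$ coincide on $\mathcal A_\sigma$. By (P2), their common restriction gives one of $\Gamma_A,\Gamma_B$ mean probability at least $1/8$. Applying (1) to the joint law of $\tau$ and the corresponding sequence gives

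$$
\ell\ge\tfrac58dh^2-\log2\ge\tfrac15dh^2,
$$

where we used $dh^2\ge\log(2e)$.

**Case 2: $h<\theta_0$.** Put $\theta=\theta_0$. We connect $\gamma(0)$ to $\gamma(\theta)$ by short steps, and use finer steps wherever the sequence comes close to the curve.

Let $\mathcal D$ consist of the dyadic subintervals of $[0,\theta]$ whose lengths lie in $(h^2/2,h]$. There are $J\le2\log(1/h)$ different lengths. The largest exceeds $h/2$, and the smallest is at most $h^2$. An interval $S=[t,t']$ with midpoint $t_S$ defines two admissible triples,

$$
\tau_S=(\gamma(t),\gamma(t_S),|S|),\qquad\tau'_S=(\gamma(t'),\gamma(t_S),|S|).
$$

Choose $S\in\mathcal D$ with probability $|S|/(J\theta)$, independently of $\gamma$, and let $\tau$ be either triple with equal probability. Then $x$ has the same law as $\gamma(0)$.

*Step 1: the laws at the two ends differ.* Say that a sequence *blocks* $S$ if it has an entry within distance $3K^2|S|$ of $\gamma(t_S)$. A sequence that does not block $S$ misses both $D(\tau_S)$ and $D(\tau_S')$. Say that a sequence *raises the alarm* if at least one of the following holds:

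1. It blocks the longest interval of $\mathcal D$ containing 0.
2. It blocks one of the shortest intervals of $\mathcal D$.
3. The sum of $1/|S|$ over the blocked intervals exceeds $J\theta/h^2$.

Let $\Gamma$ be the event that the alarm is raised. Let $\sigma$ be the length of the first prefix that raises it, or $M$ if there is none.

By (6), a sequence independent of the unconditioned curve blocks a given $S$ with probability at most

$$
\zeta(|S|/h)^d\le\zeta|S|^2/h^2.
$$

This is where $d\ge2$ is essential. There are $\theta/r$ intervals of each length $r$. A union bound shows that conditions 1 and 2 each have probability at most $\zeta$. The sum in condition 3 has mean at most $\zeta J\theta/h^2$, so this condition also has probability at most $\zeta$.

Hence (7) applies, with both kernels equal to $A$. It bounds the mean overlap of $A^\sigma_{\gamma(0)}$ and $A^\sigma_{\gamma(\theta)}$ on $\Gamma$ by $e^{-5}<1/8$.

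On the other hand, let $r_{\max}$ be the largest length. By (P2), $U^0$ has an entry within $2K^2r_{\max}$ of $x$ with probability at least $1/4$. An entry this close to $\gamma(0)$ triggers condition 1. Since $x$ and $\gamma(0)$ have the same law, $\mathbb E'A_{\gamma(0)}(\Gamma)\ge1/4$. The mean total variation distance is therefore at least $1/8$, and (1) gives

$$
\mathbb E'H^2\big(A^\sigma_{\gamma(0)},A^\sigma_{\gamma(\theta)}\big)\ge1/64. \tag{8}
$$

*Step 2: small leakage makes these laws close.* Fix $\gamma$. Only finitely many measures occur below, so we take their densities on $\mathcal A_\sigma$ with respect to a common dominating measure. Let $g_t$ be the square root of the density of $A^\sigma_{\gamma(t)}$. For $S=[t,t']$, put $\Delta_S=g_{t'}-g_t$. Let $\Omega_S\in\mathcal A_\sigma$ be the event that the first $\sigma-1$ entries do not block $S$.

By (P1), the stopped laws of $U^0$ and $U^1$ given $\tau_S$ agree on $\Omega_S$. Indeed, if either sequence lies in $\Omega_S$, then the two agree through its stopping time. The same holds for $\tau_S'$. These two triples share the same $(y,r)$. We can therefore apply the triangle inequality in $L^2(\Omega_S)$ to the square-root densities along the chain

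$$
A_{\gamma(t)},\quad P^0_{\tau_S}=P^1_{\tau_S},\quad B_{y,r},\quad P^1_{\tau'_S}=P^0_{\tau'_S},\quad A_{\gamma(t')},
$$

where the equalities refer to the stopped laws on $\Omega_S$. By (1) and data processing,

$$
\int_{\Omega_S}\Delta_S^2\le4\big(\ell(\tau_S)+\ell(\tau'_S)\big). \tag{9}
$$

Now fix a sequence. Its first $\sigma-1$ entries do not raise the alarm. Start with the longest intervals, and repeatedly halve every interval blocked by these entries. Since condition 2 fails, this ends in a partition $\mathcal P\subseteq\mathcal D$ of $[0,\theta]$ into unblocked intervals. Each member is either a longest interval or half of a blocked one. Since condition 3 fails,

$$
\sum_{S\in\mathcal P}\frac1{|S|}\le\frac{4\theta}{h^2}+\frac{4J\theta}{h^2}\le\frac{8J\theta}{h^2}.
$$

As $g_\theta-g_0=\sum_{S\in\mathcal P}\Delta_S$, the Cauchy–Schwarz inequality gives, pointwise,

$$
(g_\theta-g_0)^2\le\frac{8J\theta}{h^2}\sum_{S\in\mathcal D}|S|\,\Delta_S^2\,1_{\Omega_S}.
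$$

Integrate, use (9) and average over $\gamma$. By the definition of the law of $\tau$,

$$
\mathbb E'\sum_{S\in\mathcal D}|S|\big(\ell(\tau_S)+\ell(\tau_S')\big)=2J\theta\ell.
$$

Together with (8), this yields $1/64\le64J^2\theta^2\ell/h^2$, that is,

$$
\ell\ge\frac{dh^2}{4096\,J^2\log(ed)}.
$$

Finally, $h<\theta_0$ and $\log(ed)\le2\sqrt d$ imply $d\le4/h^4$. Hence $\log(ed)\le5\log(1/h)$, and the lemma follows. ∎

### 5.3 Construction of the cost functions

Fix a smooth radial function $\chi$ that equals 1 for $\|z\|\le1/2$ and 0 for $\|z\|\ge1$, with the same radial profile in every dimension. Define

$$
b_{m,R,v}(z)=\chi\big((z-m)/R\big)\,\langle v,z-m\rangle .
$$

This function has gradient $v$ on $\mathbb B(m,R/2)$ and vanishes outside $\mathbb B(m,R)$. Its Hessian has norm at most $C_0\|v\|/R$ for an absolute constant $C_0$. Put $K=\max(8,2C_0n/\beta)$, assume $h\le K^{-3}$, and let $\eta=h^2/2$.

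Take admissible triples $\tau_k=(x_k,y_k,r_k)$ and bits $s_k$, for $k=1,\dots,L$. With a fixed unit vector $\mathbf u$, the two candidates at level $k$ are

$$
m_k^0=x_k,\qquad m_k^1=y_k+Kr_k\mathbf u .
$$

Write $m_k=m_k^{s_k}$ for the selected one. Starting from $\varphi_{L+1}=\psi_{L+1}=0$, define

$$
\begin{aligned}
\varphi_k(z)&=s_k\,b_{y_k,\,K^2r_k,\,n(y_k-m_k^1)}(z)+\eta^2\varphi_{k+1}\Big(\frac{z-m_k}\eta\Big),\\
\psi_k(z)&=b_{0,\,1,\,-nx_k}(z)+b_{m_k^1,\,Kr_k/2,\,n(x_k-y_k)}(z)+\sum_{j=0}^1\eta^2\psi_{k+1}\Big(\frac{z-m_k^j}\eta\Big).
\end{aligned}
$$

The costs are

$$
f_1=\tfrac12\|\cdot\|^2+\varphi_1,\qquad f_2=\tfrac12\|\cdot\|^2+\psi_1,\qquad f_i=\tfrac12\|\cdot\|^2\quad(i\ge3).
$$

Note that $f_2$ does not depend on the bits.

**Lemma 5.3.** *This instance belongs to $\mathcal F$, and $x^*=\sum_{k=1}^L\eta^{k-1}m_k$. The function $\varphi_k$ vanishes outside $D(\tau_k)$. Flipping any one bit moves $x^*$ by at least $5\eta^L$.*

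*Proof.* Omit the index $k$ on the parameters. Since $\eta\le r\le K^{-3}$ and $\|m^1-m^0\|\ge(K-1)r$, we have:

- $\mathbb B(m^1,\eta)\subseteq\mathbb B(m^1,Kr/4)\cap\mathbb B(y,K^2r/2)$.
- $\mathbb B(m^0,\eta)$ is disjoint from $\mathbb B(m^1,Kr/2)$.
- All these balls, and $\mathbb B(y,K^2r)$, lie in $D(\tau)\subseteq\mathbb B(0,1/2)$.

By downward induction, $\varphi_k$ vanishes outside $D(\tau_k)$ and $\psi_k$ vanishes outside the unit ball. The same inclusions show that, in each of the two defining sums, at most one term has a nonzero Hessian at any point. Each $b$-term has Hessian norm at most $2C_0n/K\le\beta$, and the rescaling preserves Hessian norms. This proves the curvature bounds.

Let $\Phi_k=\frac n2\|\cdot\|^2+\varphi_k+\psi_k$. On $\mathbb B(m_k,\eta)$, the gradients of the $b$-terms sum to $-nx$ if $s_k=0$. If $s_k=1$, they sum to

$$
n(y-m^1)-nx+n(x-y)=-nm^1.
$$

In both cases the sum is $-nm_k$, so

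$$
\nabla\Phi_k(m_k+\eta z)=\eta\nabla\Phi_{k+1}(z)\qquad\text{for }\|z\|\le1 .
$$

The minimiser of $\Phi_{L+1}$ is 0. By induction, the minimiser of $\Phi_k$ lies in $\mathbb B(m_k,\eta)$, and the formula for $x^*$ follows. Flipping $s_k$ moves $x^*$ by $\eta^{k-1}\|m_k^1-m_k^0\|\ge(K-1)\eta^k\ge5\eta^L$. ∎

### 5.4 Accumulation over the levels

*Proof of Theorem 4.1 b).*

*Step 1: parameters.* Put $\Lambda=\log(e\rho)$ and

$$
h=\frac{c_1}{\rho\sqrt\Lambda},\qquad L=\Big\lfloor\frac N{\log(1/\eta)}\Big\rfloor,\qquad M=\Big\lceil\frac{4T}L\Big\rceil .
$$

Here $c_1>0$ is chosen so small that $C_1=\log(2/c_1^2)$ satisfies $C_1\ge3$ and $12K^3c_1\sqrt{30C_1}\le e^{-50}$. By assumption, $0\le\log\rho\le N/4$. For $N\ge4C_1$ we therefore have

$$
\log(1/\eta)\le C_1+3\log\rho\le\min(N,C_1\Lambda).
$$

It follows that $L\ge1$, $L\ge N/(2C_1\Lambda)$, $\eta^L\ge\epsilon$ and $M\le5T/L\le10C_1\Lambda\rho^d$. As $d\ge2$,

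$$
3Mh^d\le30C_1c_1^d\le\big(c_1\sqrt{30C_1}\big)^d,
$$

so (5) holds.

Fix an $\epsilon$-accurate scheme. Draw the $\tau_k$ independently from the distribution of Lemma 5.2, and let the $s_k$ be independent fair bits. Put $\omega_k=(\tau_k,s_k)$, and let $V$ be the list of requests received by node 1.

*Step 2: each level gives a pair satisfying (P1).* Define

$$
\Theta_k(z)=\sum_{j<k}\eta^{j-1}m_j+\eta^{k-1}z,\qquad W_k=\Theta_k(\mathbb B(0,1)),\qquad D_k=\Theta_k(D(\tau_k)).
$$

Then $W_k\supseteq D_k\supseteq W_{k+1}$, and neither $W_k$ nor $D_k$ depends on $s_k$. Let $f_1^{[k]}$ be the cost of node 1 when $s_k,\dots,s_L$ are set to zero. It depends only on $\omega_{<k}$ and agrees with $f_1$ outside $D_k$.

Call the evaluation point of a request under $f_1^{[k]}$ its *reference point*. If either the reference point or the true evaluation point lies outside the closed set $D_k$, then it solves (2) for both functions. In that case the two points, and the two answers, coincide.

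Let $U_k$ list the first $M$ reference points that lie in $W_k$, mapped by $\Theta_k^{-1}$. If there are fewer, pad the list with a fixed point outside the unit ball. Thus $U_k$ is a function of $(V,\omega_{<k})$.

Let $U_k^0$ and $U_k^1$ be the lists obtained with $s_k=0$ and $s_k=1$, keeping all other variables and the coordinator's randomness fixed. The other nodes have the same costs in both runs. Both runs therefore coincide with the run on $f_1^{[k]}$, up to and including the first request whose reference point lies in $D_k$. This proves (P1).

*Step 3: a random level satisfies (P2).* Consider the event that no reference point lies in $D_k$. By Step 2, this event does not depend on $s_k$, and on it the output does not depend on $s_k$ either. By Lemma 5.3, the output is then inaccurate for at least one value of $s_k$. Since the scheme fails with probability at most $1/4$, the event has probability at most $1/2$.

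Suppose instead that some reference point lies in $D_k$, but $U_k$ has no entry in $D(\tau_k)$. Then at least $M$ updates have their true evaluation point in $W_k\setminus D_k$. These sets are disjoint for different $k$, so this happens at no more than $T/M\le L/4$ levels.

Let $\mathsf k$ be an independent, uniformly distributed level. Then $U_{\mathsf k}$ has an entry in $D(\tau_{\mathsf k})$ with probability at least $1/4$. Hence $(U^0_{\mathsf k},U^1_{\mathsf k})$ is a probe for $\tau_{\mathsf k}$. Denote its leakage in Lemma 5.2 by $\ell$.

*Step 4: the leakages add.* Put $Z_k=(0,x_k)$ if $s_k=0$, and $Z_k=(1,y_k,r_k)$ if $s_k=1$. The vector $Z=(Z_1,\dots,Z_L)$ is a function of $\omega$ and determines both $F_1$ and $X^*$. Also, $V$ depends on $\omega$ only through the instance. Using the chain rule and the independence of the levels,

$$
\begin{aligned}
I(F_2;V\mid F_1,X^*)&=I(\omega;V\mid F_1,X^*)\ \ge\ I(\omega;V\mid Z)\\
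&=\sum_kI(\omega_k;V\mid Z,\omega_{<k})\\
&=\sum_kI(\omega_k;V,\omega_{<k},Z_{>k}\mid Z_k)\\
&\ge\sum_kI(\omega_k;U_k\mid Z_k)\\
&=\frac12\sum_k\Big(I(\tau_k;U_k^0\mid x_k)+I(\tau_k;U_k^1\mid y_k,r_k)\Big)\ \ge\ \frac L2\,\ell .
\end{aligned}
$$

The last inequality holds because $\mathsf k$ is independent of $\tau_{\mathsf k}$, so conditioning on $\mathsf k$ cannot decrease either term of $\ell$. Lemma 5.2 and Step 1 now give

$$
I(F_2;V\mid F_1,X^*)\ge\frac N{4C_1\Lambda}\cdot\frac{c_0c_1^2\,d}{\rho^2\Lambda\,(C_1\Lambda)^3}=c\,\frac{dN}{\rho^2\Lambda^5}. \tag{10}
$$

The argument placed no restriction on the coordinator's access to $f_2,\dots,f_n$. ∎

## 6. Consequences

Let $T^*(\epsilon,\delta)$ be the least number of updates per node of an $\epsilon$-accurate scheme with $\delta$-level privacy.

**Corollary 6.1.** *Fix $n\ge2$ and $\beta\in(0,1)$, and let $d\ge2$.*

*a) There are $c',\epsilon_0>0$, independent of $d$, such that for $\epsilon\le\epsilon_0$ every $\epsilon$-accurate scheme with $T\le2^dN$ leaks at least $c'dN$ nats. Noisy gradient descent leaks $O(dN)$ nats with $O(N)$ updates.*

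*b) For fixed $d$ and $\delta>0$, as $\epsilon\to0$,*
$$
\Omega\Big(\frac{N^{1+d/2}}{(\log N)^{5d/2}}\Big)\le T^*(\epsilon,\delta)\le O\big(N^{1+d/2}\big).
$$

*c) For $\epsilon\le\epsilon_0$, zero leakage requires more than $N\epsilon^{-d/4}$ updates.*

*Proof.* The function $\mathcal L$ is nonincreasing in $T$. For a), take $\rho=2$ in Theorem 4.1 b), and use the second scheme of Section 4. For b), take $\rho^2=CdN/\delta$ in the upper bound. In the lower bound, take $\rho^2$ to be a sufficiently small multiple of $N/\log^5N$. For c), note that the lower bound is positive at $T=N\epsilon^{-d/4}$. ∎

By b), the best accuracy attainable with $T$ updates at a fixed positive privacy level is $\exp(-T^{2/(d+2)+o(1)})$. The restriction $d\ge2$ is necessary. For $d=1$, bisection on the sign of $\bar f'$ takes $O(N)$ updates, and all its requests are determined by $x^*$. It therefore has zero leakage, by the same principle as in [7].

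Theorem 4.1 b) applies to PDMM with subspace perturbation for every graph, activation law and initialisation variance. Whenever such a method is $\epsilon$-accurate after $O(N)$ iterations, its leakage on $\mathcal F$ grows at least linearly in $N$ for $d\ge2$. This does not conflict with [1], whose bound concerns the variance of the mask at a given iteration. The quantity (3) concerns the whole run.

The lower bound also holds when the nodes' data are required to be independent. The left-hand side of (10) is an average over $(F_1,X^*)$, so the bound holds for some fixed value of this pair. For that value, only $F_2$ is random and all instances have the same solution.

## 7. Conclusion

In this paper we determined the trade-off between leakage, accuracy and local work for smooth, strongly convex costs in dimension $d\ge2$, for fixed $n$ and $\kappa$. In the range of Theorem 4.1, the least leakage is of order $dN(N/T)^{2/d}$, up to the factor $\log^5(e\rho)$. Whether that factor can be removed remains open. The upper bound assumes a trusted coordinator, and we have not analysed the cost of replacing it by secure computation.

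The lower bound is a worst-case statement about local updates. It does not cover restricted parametric families, such as quadratic costs whose coefficients can be aggregated securely. Nor does it cover protocols that evaluate the costs themselves at encrypted points. To be both fast and nearly ideal in privacy, a method must exploit further structure in the costs or hide from each node where its own cost is evaluated.

## References

[1] S. O. Jordan, Q. Li and R. Heusdens, "Privacy-preserving distributed optimisation using stochastic PDMM," arXiv:2312.08144, 2023.

[2] Q. Li, R. Heusdens and M. G. Christensen, "Privacy-preserving distributed optimization via subspace perturbation: A general framework," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[3] W. Yu, Q. Li, M. Lopuhaä-Zwakenberg, M. G. Christensen and R. Heusdens, "Provable privacy advantages of decentralized federated learning via distributed optimization," arXiv:2407.09324, 2024.

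[4] W. Yu, J. S. Gundersen, R. Heusdens and Q. Li, "When is distributed nonlinear aggregation private? Optimality and information-theoretical bounds," arXiv:2601.13001, 2026.

[5] E. Nozari, P. Tallapragada and J. Cortés, "Differentially private distributed convex optimization via functional perturbation," arXiv:1512.00369, 2015.

[6] M. Menart and A. Nikolov, "On the gradient complexity of private optimization with private oracles," arXiv:2511.13999, 2025.

[7] G. Aggarwal, N. Mishra and B. Pinkas, "Secure computation of the median (and other elements of specified ranks)," *J. Cryptology*, vol. 23, 2010.

[8] a. shelat and M. Venkitasubramaniam, "Secure computation from millionaire," in *ASIACRYPT*, 2015.

[9] M. Rosulek, "Must you know the code of $f$ to securely compute $f$?" in *CRYPTO*, 2012.

[10] J. Xu, K. Xu and D. Yang, "Learner-private convex optimization," arXiv:2102.11976, 2021.

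[11] T. W. Sherson, R. Heusdens and W. B. Kleijn, "Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 5, 2019.

[12] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[13] A. Bogdanov and E. Mossel, "On extracting common random bits from correlated sources," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[14] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] C. Zhang, M. Ahmad and Y. Wang, "ADMM based privacy-preserving decentralized optimization," *IEEE Trans. Inf. Forensics Security*, vol. 14, 2019.
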